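# Optimal finite-size bounds for the non-convex multispecies Curie-Weiss model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the optimal upper bound on the finite-size correction to the pressure of the multispecies Curie-Weiss model with Ising spins. For $K$ species of sizes $N_1,\dots,N_K$, with arbitrary symmetric couplings and fields, the log-partition function exceeds its mean-field value by at most $\frac14\sum_p\log N_p+CK$, where $C$ is universal. Independent critical species attain this bound up to $\mathcal O(K)$. If the diagonal couplings are at least $-N$, where $N=\sum_pN_p$, it follows that the magnetization vector has an atom of mass at least $C^{-K}\prod_pN_p^{-3/4}$, which is also optimal. For fixed parameters and sizes $N_p=\alpha_pN+\mathcal O(1)$ with $\alpha_p>0$, the coefficient of $\log N$ is $\frac K4$, $\frac K4-\frac18$, $\frac K4-\frac16$, or at most $\frac{K-1}4$. We identify all the models attaining the first two values. The second requires a non-convex interaction.

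## 1. Introduction

In the multispecies Curie-Weiss model the spins are divided into groups, and the coupling between two spins depends only on their groups. It is the mean-field theory of metamagnets [15], and its free energy was computed for two species in [13]. Its fluctuations were studied under convexity assumptions in [12, 16, 17], extending the one-species theory of [11]. These works include non-Gaussian limits at certain critical points.

Camilli, Mingione and Osabutey [8] dropped convexity. For Ising spins, their results bound the difference $E_N$ between the log-partition function and its mean-field value in two ways. For all parameters, $E_N\le\sum_p\log(N_p+1)$ [8, (4.33)]. If the variational problem has a unique non-degenerate maximizer, then $E_N=\mathcal O(1)$ [8, Lemma 4.4], and the corresponding expansion yields their central limit theorem.

Stirling's formula improves the first bound to $\frac12\sum_p\log N_p+\mathcal O(K)$, as in Shtarkov's bound for universal coding [18]. We know of no better coefficient valid for all couplings. General estimates on the mean-field approximation are given in [5, 6, 10, 14]. The closest is Eldan's [10], which is three times the rank of the interaction multiplied by a logarithm depending on $N$ and on the coupling strength. He notes that the critical Curie-Weiss model makes it sharp up to a numerical constant.

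Our purpose is to determine how far the bound of [8] can be improved. We prove that the optimal coefficient is $\frac14$ per species, uniformly in the couplings, the fields, the sizes and the number of species. This cannot be proved one direction at a time: we give a model in which a single degenerate direction contributes $\frac38$. We then show that, for fixed parameters, the extremal model is unique, and we find the next two values of the coefficient.

The main idea is to continue the partition function to imaginary temperature. There, one Weyl differencing step, as in the circle method [7], turns the interaction into a linear phase and separates the species. The link between Laplace and oscillatory integrals is classical for a fixed phase [4]. We make it uniform through the Phragmén-Lindelöf principle. The inflection point of the mean-field equation at zero magnetization would cost a logarithmic factor per species, which we remove by a stability argument and Bézout's theorem.

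Section 2 defines the model, Section 3 states the results, and Section 4 proves them. Section 5 lists open questions. The two-species computations and a one-dimensional oscillatory estimate are in the appendices.

## 2. Model Description and Definitions

Partition $\{1,\dots,N\}$ into sets $\Lambda_1,\dots,\Lambda_K$ of sizes $N_p\ge1$, and let $\boldsymbol\alpha_N=\operatorname{diag}(N_p/N)$. For $\sigma\in\{-1,1\}^N$, the magnetization vector $\mathbf m_N$ has components $m_p=N_p^{-1}\sum_{i\in\Lambda_p}\sigma_i$. Given a real symmetric $K\times K$ matrix $\mathbf J$ and $\mathbf h\in\mathbb R^K$, set
$$H_N(\sigma)=-\frac N2(\mathbf m_N,\boldsymbol\alpha_N\mathbf J\boldsymbol\alpha_N\mathbf m_N)-N(\boldsymbol\alpha_N\mathbf h,\mathbf m_N).$$
The partition function, the Gibbs measure and the pressure are
$$Z_N=2^{-N}\sum_\sigma e^{-H_N(\sigma)},\qquad \mathcal G_N(\sigma)=\frac{2^{-N}e^{-H_N(\sigma)}}{Z_N},\qquad p_N=\frac1N\log Z_N .$$
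With $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$, define on $[-1,1]^K$
$$f_N(\mathbf x)=\frac12(\mathbf x,\boldsymbol\alpha_N\mathbf J\boldsymbol\alpha_N\mathbf x)+(\boldsymbol\alpha_N\mathbf h,\mathbf x)-\sum_p\frac{N_p}NI(x_p).$$
Its maximizers are interior, because $I'=\operatorname{artanh}$ diverges at $\pm1$. We study the finite-size correction
$$E_N=N\,(p_N-\max f_N).$$
In [8, Section 4.2] both $p_N$ and $f_N$ are shifted by $\log2$, which leaves $E_N$ unchanged.

The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$. Constants are universal, except in Section 4.3 and Appendix A, where they may depend on the model. We write $A_U$ for the principal submatrix of $A$ indexed by $U$.

## 3. Main Results

### 3.1. The optimal bound on the pressure

**Theorem 3.1.** *There is a universal constant $C$ such that, for all $K$ and all $N_1,\dots,N_K$,*
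$$\frac14\sum_{p=1}^K\log N_p-CK\ \le\ \sup_{\mathbf J,\mathbf h}E_N\ \le\ \frac14\sum_{p=1}^K\log N_p+CK .$$
*The lower bound holds already for $\mathbf J=\boldsymbol\alpha_N^{-1}$, $\mathbf h=\mathbf 0$.*

The supremum is taken at finite size. The theorem therefore covers parameters that depend on $N$, including critical windows and diverging couplings.

### 3.2. Fluctuations of the magnetization

In the Gaussian regime each $m_p$ is spread over about $N_p^{1/2}$ values. The next result says how much more the vector $\mathbf m_N$ can spread when non-degeneracy fails. Let $\operatorname{Ent}(\mathbf m_N)$ be its Shannon entropy under $\mathcal G_N$.

**Theorem 3.2.** *If $J_{pp}\ge-N$ for all $p$, then*
$$\max_{\mathbf x}\mathcal G_N(\mathbf m_N=\mathbf x)\ge C^{-K}\prod_pN_p^{-3/4},\qquad \operatorname{Ent}(\mathbf m_N)\le\frac34\sum_p\log N_p+K\log\log\frac{eN}K+CK .$$
*For $\mathbf J=\boldsymbol\alpha_N^{-1}$, $\mathbf h=\mathbf0$, every atom has mass at most $C^K\prod_pN_p^{-3/4}$, and hence $\operatorname{Ent}(\mathbf m_N)\ge\frac34\sum_p\log N_p-CK$.*

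### 3.3. Extremal and nearly extremal models

Now fix $K$, $\mathbf J$ and $\mathbf h$, and assume that
$$N_p=\alpha_pN+\mathcal O(1),\qquad\alpha_p>0. \tag{3.1}$$
Put $\gamma=\limsup_{N\to\infty}E_N/\log N$. Call species $p$ *isolated and critical* if $\alpha_pJ_{pp}=1$, $h_p=0$, and $J_{pl}=0$ for all $l\ne p$. We also single out the two-species parameters
$$\alpha_1=\alpha_2,\qquad \alpha_1\begin{pmatrix}J_{11}&J_{12}\\J_{21}&J_{22}\end{pmatrix}=\frac9{32}\begin{pmatrix}3&-5\\-5&3\end{pmatrix},\qquad h_1=h_2=\operatorname{artanh}\frac{\sqrt5}3+\frac{3\sqrt5}{16}. \tag{3.2}$$
This is the higher-order critical point of the metamagnet at coupling ratio $3/5$, known from the work of Kincaid and Cohen [15]. Its interaction matrix is indefinite.

**Theorem 3.3.** *For fixed $K,\mathbf J,\mathbf h$ and under (3.1), either $\gamma\le\frac{K-1}4$ or $\gamma\in\{\frac K4,\ \frac K4-\frac18,\ \frac K4-\frac16\}$. Moreover:*

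1. *$\gamma=\frac K4$ if and only if all species are isolated and critical.*
2. *$\gamma=\frac K4-\frac18$ if and only if $K-2$ species are isolated and critical and the other two satisfy (3.2), up to relabelling and reversing the spins of a species.*
3. *If $\gamma=\frac K4-\frac16$, then $K-2$ species are isolated and critical. This value occurs for every $K\ge2$.*

**Remark 3.1.** For $K=2$, the model (3.2) has one positive eigenvalue and $\gamma=\frac38$. The example of Lemma A.3 has rank one and $\gamma=\frac13$. Thus in the bound $\gamma\le K/4$ one cannot replace $K$ by the rank of $\mathbf J$ or by its number of positive eigenvalues.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

We work with the total spins $y_p=N_pm_p$, which range over $\mathbb L=\prod_p\{-N_p,-N_p+2,\dots,N_p\}$. For an integer $n\ge1$ and $y\in[-n,n]$, let
$$g(y)=nI\Big(\frac yn\Big)-\frac{y^2}{2n},\quad w(y)=(n-|y|+1)^{-1/2},\quad r(y)=\min(|y|,n-|y|),\quad\lambda(y)=g''(y)r(y)^2,$$
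with $\lambda(\pm n)=0$. A subscript $p$ means that $n=N_p$. On $\prod_p[-N_p,N_p]$ define the nonnegative function
$$F(\mathbf y)=N\Big(\max f_N-f_N\big((y_p/N_p)_p\big)\Big)=\sum_pg_p(y_p)-\frac12(\mathbf y,A\mathbf y)-(\mathbf h,\mathbf y)+\text{const}, \tag{4.1}$$
where $A=\mathbf J/N-\operatorname{diag}(1/N_p)$. The law of the total spins under $\mathcal G_N$ is
$$\pi(\mathbf y)=e^{-E_N}e^{-F(\mathbf y)}\prod_pb_p(y_p),\qquad b(y)=2^{-n}\binom n{(n+y)/2}e^{nI(y/n)}. \tag{4.2}$$
Here $b\le1$, and $b\asymp w$ by Stirling's formula. The upper bound in Theorem 3.1 thus follows from the case $\tau=1$ of the next statement.

**Proposition 4.1.** *For $0<\tau\le1$,*
$$\sum_{\mathbf y\in\mathbb L}e^{-\tau F(\mathbf y)}\prod_pw_p(y_p)\le(C/\tau)^K\prod_pN_p^{1/4}.$$

Fix $\varepsilon=10^{-3}$. The formulas
$$g''(y)=\frac{y^2}{n(n^2-y^2)},\qquad g'''(y)=\frac{2ny}{(n^2-y^2)^2} \tag{4.3}$$
give $g''\le1/(2r)$ and $|(\log g'')'|\le3/r$. Hence
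$$g''(y')\le1.01\,g''(y)\quad\text{if }|y'-y|\le3\varepsilon r(y). \tag{4.4}$$
They also give
$$\frac{y^4}{n^3}\le\lambda(y)\le\frac{4y^4}{3n^3}\quad\text{if }|y|\le\frac n2,\qquad\qquad\lambda(y)\ge\frac{r(y)}6\quad\text{if }|y|\ge\frac n2. \tag{4.5}$$

We first show that, at every point, $F$ is almost convex in some of the coordinates and controls the size of the others.

**Lemma 4.1.** *For each $\mathbf y\in\mathbb L$ there is a set $U\subset\{1,\dots,K\}$ such that $\lambda_p(y_p)\ge1/\varepsilon$ for $p\in U$, and*
$$A_U\preceq1.1\operatorname{diag}\big(g_p''(y_p)\big)_{p\in U},\qquad\sum_{p\notin U}\lambda_p(y_p)\le C\,(F(\mathbf y)+K).$$

*Proof.* Let $U_0=\{p:\lambda_p(y_p)\ge1/\varepsilon\}$. Among the vectors supported on $U_0$ with $|v_p|\le\varepsilon r_p(y_p)$, let $\mathbf v$ maximize
$$q(\mathbf v)=(\mathbf v,A\mathbf v)-1.1\sum_{p\in U_0}g_p''(y_p)v_p^2 .$$
Put $U=\{p\in U_0:|v_p|<\varepsilon r_p(y_p)\}$. The second-order condition at the maximum is the claimed matrix inequality. By (4.4),
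$$0\le F(\mathbf y+\mathbf v)+F(\mathbf y-\mathbf v)\le2F(\mathbf y)-q(\mathbf v)-0.09\sum_{p\in U_0}g_p''(y_p)v_p^2 .$$
Since $q(\mathbf v)\ge0$, we get $0.09\,\varepsilon^2\sum_{p\in U_0\setminus U}\lambda_p(y_p)\le2F(\mathbf y)$. The indices outside $U_0$ contribute at most $K/\varepsilon$. ∎

Next we cover the range of one species by smooth windows. Let $\varrho_j=\frac n2(1+\varepsilon)^{-j}$ for $j\ge0$. A *zone* is one of the following sets of centers, and has a *cost* $\kappa$.

- The two *inner zones* are $\{\varrho_j:\varrho_j\ge n^{3/4}\}$ and its negative. Each has cost $n^{1/4}$.
- The *outer zones* are the singletons $\{n-\varrho_j\}$ and $\{-(n-\varrho_j)\}$ with $\varrho_j\ge1$. Each has cost $\varrho_j^{1/4}$.

The costs of all zones add up to at most $Cn^{1/4}$. Fix a smooth even function $\phi$ with $\mathbf 1_{[-2,2]}\le\phi\le\mathbf 1_{[-3,3]}$, and attach to each center $c$ the window
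$$a_c(y)=w(c)\,\phi\Big(\frac{y-c}{\varepsilon r(c)}\Big).$$

Suppose that $\lambda(y)\ge1/\varepsilon$. Then $r(y)\ge2/\varepsilon$, and if $|y|\le n/2$, then $|y|\ge n^{3/4}$ by (4.5). So there is a center $c=c(y)$ with $r(y)\le r(c)\le(1+\varepsilon)r(y)$ and $|y-c|\le\varepsilon r(c)$. We fix such a center, and a zone containing it, for each such $y$. Then
$$w(y)\le2a_c\ \text{ on }[y-1,y+1],\qquad g''(y)\le1.01\,g''(c). \tag{4.6}$$

Now fix a set $U$ of $k\ge1$ species, values $y_p$ for $p\notin U$, and a zone $\mathcal Z_p$ of cost $\kappa_p$ for each $p\in U$. Let
$$\mathcal S=\Big\{\mathbf c\in\prod_{p\in U}\mathcal Z_p:\ A_U\preceq1.2\operatorname{diag}\big(g_p''(c_p)\big)\Big\},$$
and assume that $\mathcal S\neq\emptyset$. Since $g_p''(c_p)\le\frac12$, the matrix $P=2\,\mathrm{Id}-A_U$ satisfies $P\succeq\mathrm{Id}$. Define the entire function
$$\Phi(z)=\sum_{\mathbf c\in\mathcal S}\int_{\mathbb R^U}e^{-zF(\mathbf y)}\prod_{p\in U}a_{c_p}(y_p)\,dy_p .$$

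**Lemma 4.2.** *For $0<z\le1$,*
$$(\det P)^{1/2}\,\Phi(z)\le(C/z)^k\prod_{p\in U}\kappa_p .$$

*Proof.* We write $A$ for $A_U$. Let $t\ne0$ be real and let $T=\max(1,t^{-2})$.

**Step 1: differencing.** Write $|\Phi(it)|^2$ as a double integral over $\mathbf y+\mathbf v$ and $\mathbf y$. By (4.1), $F(\mathbf y+\mathbf v)-F(\mathbf y)$ equals
$$\sum_{p\in U}\big[g_p(y_p+v_p)-g_p(y_p)-\eta_py_p\big],\qquad\eta_p=(A\mathbf v)_p,$$
plus a function of $\mathbf v$ alone. The integral over $\mathbf y$ therefore factorizes, and
$$|\Phi(it)|^2\le\int_{\mathbb R^U}\sum_{\mathbf c,\mathbf c'\in\mathcal S}\prod_{p\in U}\big|\chi_{c_p,c_p'}(v_p,\eta_p)\big|\,d\mathbf v, \tag{4.7}$$
where
$$\chi_{c,c'}(v,\eta)=\int a_c(y+v)\,a_{c'}(y)\,e^{-it[g(y+v)-g(y)-\eta y]}\,dy. \tag{4.8}$$
We discard the null set on which some $v_p$ vanishes.

For each $p$, Lemma B.1 classifies the pairs $(c_p,c_p')$ as resonant or not at $(v_p,\eta_p)$. It also provides majorants $e_{1,p},e_{2,p},e_{3,p}$, each with integral at most $CT\kappa_p^2$.

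Group the terms in (4.7) according to the set $R\subset U$ of resonant indices. Given $R$, put $d_p=\eta_p/v_p$ for $p\in R$ and $d_p=\frac13$ otherwise, and let $D=\operatorname{diag}(d_p)$. If some term has resonant set $R$ at $\mathbf v$, then the definition of $\mathcal S$ and Lemma B.1(c) give
$$A\preceq0.6\operatorname{diag}\big(g_p''(c_p)+g_p''(c_p')\big)\preceq\tfrac52D .$$
Thus $\mathbf v$ belongs to
$$\Omega_R=\big\{\mathbf v:\ 0<d_p\le\tfrac13\text{ for all }p,\ \ A\preceq\tfrac52D\big\}.$$
Having recorded this, we drop the restriction $\mathbf c,\mathbf c'\in\mathcal S$ and sum over each species separately. With $\zeta_p=\eta_p/v_p^3$, parts (a) and (b) of Lemma B.1 give
$$|\Phi(it)|^2\le\sum_{R\subset U}\int_{\Omega_R}\prod_{p\in R}\frac{d_p\,e_{3,p}(\zeta_p)}{|v_p|^3}\prod_{p\in U\setminus R}\min\big(e_{1,p}(v_p),e_{2,p}(\eta_p)\big)\,d\mathbf v. \tag{4.9}$$

**Step 2: change of variables.** On $\Omega_R$ the matrix $M=\frac52D-A$ is positive semidefinite, and $P\preceq M+2\,\mathrm{Id}$. We use the expansion
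$$\det(M+\operatorname{diag}(s_p))=\sum_{S\subset U}\det M_S\prod_{p\in U\setminus S}s_p,$$
whose coefficients are nonnegative. Comparing term by term,
$$\det P\le\det(M+2\,\mathrm{Id})\le\det(M+D/2)\prod_{p\in U}\frac4{d_p}.$$
Since $M+D/2=3D-A$, this yields
$$\det P\prod_{p\in R}d_p\le12^k\det(3D-A). \tag{4.10}$$

For $p\in R$, the $p$-th row of $3D-A$ is $-v_p^3\nabla\zeta_p$. For $p\notin R$, it is $\nabla v_p-\nabla\eta_p$. Given $S\subset U\setminus R$, let $\Psi_{R,S}(\mathbf v)$ have components $\zeta_p$ on $R$, $\eta_p$ on $S$, and $v_p$ elsewhere. Multilinearity of the determinant gives
$$\det(3D-A)\prod_{p\in R}|v_p|^{-3}\le\sum_{S\subset U\setminus R}|\det\nabla\Psi_{R,S}|. \tag{4.11}$$

The preimages of a point under $\Psi_{R,S}$ at which the Jacobian is nonzero are non-degenerate solutions of $k$ polynomial equations of degree at most three. By Bézout's theorem there are at most $3^k$ of them.

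Multiply (4.9) by $\det P$ and insert (4.10) and (4.11). In the term indexed by $S$, bound the minimum by $e_{2,p}$ for $p\in S$ and by $e_{1,p}$ otherwise. By the area formula, this term is at most $3^k\prod_p(CT\kappa_p^2)$. There are $3^k$ pairs $(R,S)$, so
$$\det P\;|\Phi(it)|^2\le(CT)^k\prod_{p\in U}\kappa_p^2. \tag{4.12}$$

**Step 3: return to real temperature.** Since $F\ge0$ on the supports of the windows, the function $\big(\frac z{1+z}\big)^k\Phi(z)$ is holomorphic and bounded on $\operatorname{Re}z\ge0$. On the imaginary axis, its modulus is at most $C^k(\det P)^{-1/2}\prod_p\kappa_p$, by (4.12) and $Tt^2\le1+t^2$. By the Phragmén-Lindelöf principle the same bound holds on the whole half-plane. ∎

*Proof of Proposition 4.1.* Choose for each $\mathbf y\in\mathbb L$ a set $U(\mathbf y)$ as in Lemma 4.1. Then
$$e^{-\tau F(\mathbf y)}\le e^K\,e^{-\tau F(\mathbf y)/2}\prod_{p\notin U(\mathbf y)}e^{-\tau\lambda_p(y_p)/C}. \tag{4.13}$$
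Divide $\mathbb L$ into classes according to the set $U=U(\mathbf y)$, the values $y_p$ for $p\notin U$, and the zones of $c(y_p)$ for $p\in U$.

Consider a nonempty class with $k=|U|\ge1$. By Lemma 4.1 and (4.6), each of its points satisfies $(c(y_p))_{p\in U}\in\mathcal S$. For $\boldsymbol\xi\in[-1,1]^U$ we have
$$F(\mathbf y+\boldsymbol\xi)+F(\mathbf y-\boldsymbol\xi)\le2F(\mathbf y)+(\boldsymbol\xi,P\boldsymbol\xi),$$
because $g_p''\le1$ on $[y_p-1,y_p+1]$. The inequality between arithmetic and geometric means then gives
$$\int_{[-1,1]^U}e^{-\tau F(\mathbf y+\boldsymbol\xi)/2}d\boldsymbol\xi\ \ge\ e^{-\tau F(\mathbf y)/2}\int_{[-1,1]^U}e^{-(\boldsymbol\xi,P\boldsymbol\xi)/2}d\boldsymbol\xi\ \ge\ \frac{e^{-\tau F(\mathbf y)/2}}{(\det P)^{1/2}}.$$
The last step uses $\int_{-1}^1e^{-s^2/2}ds>1$ and Anderson's inequality [3]: as $P^{-1}\preceq\mathrm{Id}$, the law $\mathcal N(\mathbf 0,P^{-1})$ gives a symmetric convex set at least as much mass as $\mathcal N(\mathbf 0,\mathrm{Id})$ does.

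The cubes $\mathbf y+[-1,1]^U$ have disjoint interiors. By (4.6) and Lemma 4.2,
$$\sum_{\mathbf y\text{ in the class}}e^{-\tau F(\mathbf y)/2}\prod_{p\in U}w_p(y_p)\le2^k(\det P)^{1/2}\Phi(\tau/2)\le(C/\tau)^k\prod_{p\in U}\kappa_p .$$
The resulting bound is trivially true when $k=0$. For the remaining coordinates, (4.5) gives
$$\sum_yw(y)e^{-\tau\lambda(y)/C}\le C(n/\tau)^{1/4}+C\tau^{-1/2}\le Cn^{1/4}/\tau,$$
where $y$ runs over $\{-n,-n+2,\dots,n\}$. We now use (4.13) and sum over the zones, over the values $y_p$ with $p\notin U$, and over the $2^K$ sets $U$. This proves the proposition. ∎

For the lower bound in Theorem 3.1, take $\mathbf J=\boldsymbol\alpha_N^{-1}$ and $\mathbf h=\mathbf0$. The series $I(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$ shows that
$$\frac{y^4}{12n^3}\le g(y)\le\frac{y^4}{n^3}. \tag{4.14}$$
As $A=0$, we have $F=\sum_pg_p$. There are at least $n^{3/4}/2$ admissible values with $|y|\le n^{3/4}$, and each has $b(y)e^{-g(y)}\ge C^{-1}n^{-1/2}$. Summing (4.2) gives $e^{E_N}\ge C^{-K}\prod_pN_p^{1/4}$. This completes the proof of Theorem 3.1. ∎

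### 4.2. Proof of Theorem 3.2

Let $F(\mathbf y^*)=0$. Round each $y_p^*$ independently to one of its two neighbouring admissible values $Y_p$, in such a way that $\mathbb EY_p=y_p^*$. Then $\operatorname{Var}Y_p\le\min\{1,2(N_p-|y_p^*|)\}$.

Relative entropy is bounded by the $\chi^2$ divergence, that is,
$$I(x')-I(x)-I'(x)(x'-x)\le\frac{(x'-x)^2}{1-x^2}.$$
Using $J_{pp}\ge-N$, we obtain
$$\mathbb EF(\mathbf Y)\le\sum_p\Big(\frac{N_p}{N_p^2-(y_p^*)^2}-\frac{J_{pp}}{2N}\Big)\operatorname{Var}Y_p\le3K .$$
So some $\mathbf y\in\mathbb L$ has $F(\mathbf y)\le3K$, and (4.2) gives
$$\max\pi\ge C^{-K}e^{-E_N}\prod_pN_p^{-1/2}. \tag{4.15}$$
The bound on the largest atom now follows from Theorem 3.1.

Since $\max\pi\le1$, (4.15) also gives $-E_N\le\frac12\sum_p\log N_p+CK$. By (4.2), $b\le1$ and the concavity of the logarithm,
$$\mathbb E_\pi F\le\operatorname{Ent}(\mathbf m_N)-E_N\le\sum_p\log(N_p+1)-E_N\le CK\log\frac{eN}K .$$
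The Gibbs variational principle and Proposition 4.1, together with $w\ge(n+1)^{-1/2}$, yield
$$\operatorname{Ent}(\mathbf m_N)\le\tau\,\mathbb E_\pi F+\log\sum_{\mathbf y\in\mathbb L}e^{-\tau F(\mathbf y)}\le\tau\,\mathbb E_\pi F+K\log\frac C\tau+\frac34\sum_p\log N_p .$$
Choosing $\tau=1/\log(eN/K)$ proves the entropy bound.

Finally, (4.14) gives $b(y)e^{-g(y)}\le Cn^{-1/2}$ for all admissible $y$. With (4.2) and the lower bound of Theorem 3.1, this proves the statement about $\mathbf J=\boldsymbol\alpha_N^{-1}$, $\mathbf h=\mathbf0$. ∎

### 4.3. Proof of Theorem 3.3

Let $\boldsymbol\alpha=\operatorname{diag}(\alpha_p)$, $f=\lim_Nf_N$ and $\mathcal F=\max f-f$. By (3.1), $N(f_N-f)$ is bounded. The zeros of $\mathcal F$ form a compact subset of the open cube, and near them $N\mathcal F$ varies by $\mathcal O(1)$ on each cell of the magnetization lattice. Hence (4.2) gives
$$e^{E_N}\asymp N^{K/2}\int_{[-1,1]^K}e^{-N\mathcal F}\,d\mathbf x. \tag{4.16}$$
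Indeed, both sides are bounded below, while the complement of a neighbourhood of the zeros contributes an exponentially small amount to each.

For a zero $\boldsymbol\mu$ of $\mathcal F$, let
$$\gamma(\boldsymbol\mu)=\inf_B\limsup_{N\to\infty}\frac{\log\big(N^{K/2}\int_Be^{-N\mathcal F}\big)}{\log N},$$
where $B$ runs over small closed balls centered at $\boldsymbol\mu$. By compactness, $\gamma=\sup_{\boldsymbol\mu}\gamma(\boldsymbol\mu)$.

Fix $\boldsymbol\mu$ and write
$$\mathcal F(\boldsymbol\mu+\mathbf x)=\tfrac12(\mathbf x,\mathcal H\mathbf x)+\sum_p\varphi_p(x_p),\qquad\varphi_p(s)=t_ps^3+\mathcal O(s^4),$$
where $\mathcal H\succeq0$ and $t_p=\alpha_pI'''(\mu_p)/6$. Let $O=\{p:\mu_p=0\}$, which is also the set where $t_p=0$. Put $K_0=|O|$ and $K_1=K-K_0$. Let
$$V=\ker\mathcal H,\qquad V_0=V\cap\mathbb R^O,$$
and let $V_1$ be the coordinate projection of $V$ onto $\mathbb R^{O^c}$. With $k_i=\dim V_i$, we have $\dim V=k_0+k_1$.

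**Step 1: a bound in terms of the kernel.** For $p\in O$, the function $\varphi_p(s)$ is $\alpha_ps^4/12$ plus a convex function. Its second difference with step $d$ is therefore at least $\alpha_pd^4/6$. For $p\notin O$, $|\varphi_p''|$ is as small as we wish near zero.

Let $\mathbf d=\mathbf v+\mathbf z$ with $\mathbf v\in V_0$ and $\mathbf z\in V^\perp$, so that $d_p=z_p$ for $p\notin O$. If $B$ is small and $\mathbf x\pm\mathbf d\in B$, these facts and $\mathcal F(\mathbf x)\ge0$ give
$$\mathcal F(\mathbf x+\mathbf d)+\mathcal F(\mathbf x-\mathbf d)\ge C^{-1}(|\mathbf z|^2+|\mathbf v|^4).$$
On each slice of $B$ parallel to $V_0\oplus V^\perp$, take $\mathbf x-\mathbf d$ to be a minimizer of $\mathcal F$. The left side is then at most $2\mathcal F(\mathbf x+\mathbf d)$. Integrating slice by slice gives $\int_Be^{-N\mathcal F}\le CN^{-(K-k_0-k_1)/2-k_0/4}$, so
$$\gamma(\boldsymbol\mu)\le\frac{k_0+2k_1}4. \tag{4.17}$$

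**Step 2: the shape of the kernel.** Since $\mathcal F\ge0$, the cubic form $\sum_pt_pv_p^3$ vanishes on $V_1$. We use the classical description of linear subspaces of a diagonal cubic, and include its proof.

Choose a basis $\mathbf e^1,\dots,\mathbf e^{k_1}$ of $V_1$ and indices $p_1,\dots,p_{k_1}$ with $e^i_{p_j}=\delta_{ij}$. By polarization, the vectors $(t_pe_p^ie_p^j)_p$ lie in the orthogonal complement of $V_1$ in $\mathbb R^{O^c}$. Those with $i=j$, denoted $\boldsymbol\omega^i$, are linearly independent. Hence $2k_1\le K_1$.

From now on, suppose that $\gamma(\boldsymbol\mu)>\frac{K-1}4$. Then (4.17) forces $k_0=K_0$ and $2k_1=K_1$.

The first equality says that the rows of $\mathcal H$ indexed by $O$ vanish. Together with stationarity at $\boldsymbol\mu$, this means that every species in $O$ is isolated and critical.

The second says that the $\boldsymbol\omega^i$ form a basis of $V^\perp$. For $i\ne j$, the vector $(t_pe^i_pe^j_p)_p$ is in their span and vanishes at $p_1,\dots,p_{k_1}$, so it is zero. Thus the $\mathbf e^i$ have disjoint supports. Each support has at least two elements, since $(\boldsymbol\omega^i,\mathbf e^i)=0$. The supports therefore partition $O^c$ into pairs.

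**Step 3: the pairs decouple.** Each species in $O$ factors out of the integral and contributes $\frac14$ to $\gamma(\boldsymbol\mu)$. In the other variables, the splitting lemma [4] writes $\mathcal F$, in suitable local coordinates, as a positive definite quadratic form on $V^\perp$ plus a reduced function $\widetilde{\mathcal F}$ on $V_1$. The latter is obtained by minimizing locally over $V^\perp$. Completing the square gives
$$\widetilde{\mathcal F}\Big(\sum_is_i\mathbf e^i\Big)=\sum_iq_is_i^4-\frac92\sum_{i,j}(\boldsymbol\omega^i,\mathcal H^{-1}\boldsymbol\omega^j)\,s_i^2s_j^2+\mathcal O(|\mathbf s|^5)$$
for some numbers $q_i$, where $\mathcal H$ is inverted on $V^\perp$.

Suppose the quartic form is not zero. Then some fourth directional derivative of $\widetilde{\mathcal F}$ is bounded away from zero near the origin. A function with $|\psi^{(4)}|\ge1$ on an interval satisfies $|\{|\psi|\le s\}|\le Cs^{1/4}$ there (see [9]). Applied along lines, this gives $\int e^{-N\widetilde{\mathcal F}}\le CN^{-1/4}$. Hence $\gamma(\boldsymbol\mu)\le\frac{K_0}4+\frac{k_1}2-\frac14=\frac{K-1}4$, a contradiction.

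So the quartic form vanishes. In particular $\mathcal H^{-1}$ is diagonal in the orthogonal basis $(\boldsymbol\omega^i)$, and $\mathcal H=\sum_i\theta_i\,\boldsymbol\omega^i\otimes\boldsymbol\omega^i$ with $\theta_i>0$. The off-diagonal entries of $\mathcal H$ are $-\alpha_pJ_{pl}\alpha_l$. Thus different pairs do not interact, while the two members of each pair do.

The reduced function of the $i$-th pair vanishes to an order $L_i>4$. By Lemma A.1, $L_i\le8$, and $L_i$ is even because $\mathcal F\ge0$. Consequently
$$\gamma(\boldsymbol\mu)=\frac K4-\sum_{i=1}^{k_1}\frac1{L_i},\qquad L_i\in\{6,8\}.$$
This exceeds $\frac{K-1}4$ only if $k_1\le1$. Hence $\gamma(\boldsymbol\mu)$ takes only the three stated values above $\frac{K-1}4$, and in that range the supremum defining $\gamma$ is attained. This proves the list of values and the necessary conditions, with Lemma A.1 identifying the pair when $L_1=8$.

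Conversely, the integral in (4.16) factorizes over non-interacting groups of species. An isolated critical species contributes $\frac14$. The pair (3.2) contributes $\frac38$ by Lemma A.2, and the pair of Lemma A.3 contributes $\frac13$. ∎

## 5. Conclusion

For Ising spins, the coefficient of $\sum_p\log N_p$ in the pressure bound of [8] can be lowered from $1$ to $\frac14$, and no further. Interactions between species can make one direction flatter than at the Curie-Weiss critical point. They cannot raise the total correction above that of independent critical species by more than $\mathcal O(K)$.

Our proofs use the explicit binary entropy and do not cover the general spin distributions of [8]. It would be interesting to know for which distributions the optimal coefficient for $K$ species is $K$ times the one-species coefficient. The best constant in the $\mathcal O(K)$ term, and the possible values of $\gamma$ below $\frac{K-1}4$, are also not determined here.

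## Appendix A. Technical tools

In this appendix $K=2$. Replacing $(\boldsymbol\alpha,\mathbf J)$ by $(s\boldsymbol\alpha,\mathbf J/s)$ multiplies $\mathcal F$ by $s$, so the normalization of $\alpha_1+\alpha_2$ is immaterial. At a maximizer whose Hessian has rank one, the *order* $L$ is the order of vanishing of the reduced function. If it is finite, then locally $\int e^{-N\mathcal F}\asymp N^{-1/2-1/L}$.

**Lemma A.1.** *Let $J_{12}\ne0$, and let $\boldsymbol\mu$ be a maximizer of $f$ with $\mu_1\mu_2\ne0$ and Hessian of rank one. Then $L\le8$. If $L=8$, the parameters satisfy (3.2) up to spin reversals.*

*Proof.* After reversing spins we may assume that $\mu_1,\mu_2>0$. Since $J_{12}\ne0$, the relation $\mathbf u=\mathbf J\boldsymbol\alpha\mathbf x+\mathbf h$ defines an affine map $\mathcal T:(x_1,u_1)\mapsto(x_2,u_2)$. Its determinant is $\delta=-\alpha_1/\alpha_2<0$. Let $\Gamma$ be the graph of $u=\operatorname{artanh}x$ over $(0,1)$.

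As $\mathcal H_{12}\ne0$, we have $\mathcal H_{11}>0$. The reduced function may therefore be taken to be the restriction of $\mathcal F$ to the curve $\partial_1\mathcal F=0$, parametrized by $x_2$. Along this curve, $(x_2,u_2)$ traces $\mathcal T\Gamma$ and
$$\frac{d\mathcal F}{dx_2}=\alpha_2(\operatorname{artanh}x_2-u_2).$$
So the graphs $\mathcal T\Gamma$ and $\Gamma$ have the same $(L-2)$-jet at $\mu_2$.

We compare their classical affine invariants. Parametrize a plane curve without inflection points by $\mathbf r(s)$ with $\det(\mathbf r',\mathbf r'')=1$. This fixes $s$ up to translation, and $\mathbf r'''=\nu\,\mathbf r'$ for a scalar function $\nu$. When $\nu>0$, put
$$k_j=\Big(\nu^{-1/2}\frac d{ds}\Big)^j\log\nu,\qquad j\ge1.$$
Then $\nu$ depends only on the $4$-jet of the curve, and $k_j$ on its $(4+j)$-jet. The image curve is parametrized by $\mathcal T\mathbf r(\delta^{-1/3}s)$. Hence $\mathcal T$ multiplies $\nu$ by $|\delta|^{-2/3}$ and $k_j$ by $(-1)^j$.

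For $\Gamma$, let $q=(u'')^{-2/3}$. Then $d/ds=q^{1/2}\,d/dx$ and $\nu=q''/2$. Put $X=x^2$ and $Q=9X^2-6X+5>0$. Up to positive constant factors,
$$q\propto X^{-1/3}(1-X)^{4/3},\qquad\nu\propto\frac Q{X^{4/3}(1-X)^{2/3}},\qquad\nu^{-1/2}\frac d{ds}\propto\frac{X(1-X)}{Q^{1/2}}\frac d{dX}.$$
Define
$$\xi=\frac{9X-5}{Q^{3/2}},\qquad\omega=\frac{X(1-X)}{Q^{3/2}}.$$
Differentiation in $X$ gives
$$(\log\nu)'=\frac{4(9X-5)}{3X(1-X)Q},\qquad\xi'=\frac{162X(1-X)}{Q^{5/2}},\qquad\omega'=\frac{9X^3-15X^2-7X+5}{Q^{5/2}}.$$
Thus $k_1\propto\xi$ and $k_2\propto\omega^2$. The function $\xi$ is increasing and vanishes at $\frac59$. The numerator of $\omega'$ is decreasing on $[0,1]$ and negative at $\frac59$. So $\omega$ is unimodal, and strictly decreasing on $[\frac59,1]$.

Suppose that $L\ge8$, and let $X_p=\mu_p^2$. Equality of the $6$-jets gives
$$\xi(X_1)=-\xi(X_2),\qquad\omega(X_1)=\omega(X_2).$$
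If $X_1\ne X_2$, we may assume that $X_1<\frac59<X_2$. Since $\xi(1)=32^{-1/2}<\frac14=-\xi(\frac13)$, we have $X_1>\frac13$. Also,
$$\omega(\tfrac13)=\frac1{36}>\frac1{6\sqrt{40}}=\omega(\tfrac59).$$
Unimodality then gives $\omega(X_1)\ge\omega(\frac59)>\omega(X_2)$, a contradiction. Hence $X_1=X_2=\frac59$.

If $L\ge9$, equality of the $7$-jets would give $k_3=-k_3$ at $X=\frac59$. This is impossible because $\omega'(\frac59)\ne0$. So $L=8$.

Finally, equality of $\nu$ gives $\delta=-1$, that is, $\alpha_1=\alpha_2$. The map $\mathcal T$ fixes the point of $\Gamma$ above $\sqrt5/3$. By equality of the $3$-jets, its linear part sends $\mathbf r'$ to $-\mathbf r'$ and fixes $\mathbf r''$ there. This determines $\mathcal T$, and therefore $\mathbf J\boldsymbol\alpha$ and $\mathbf h$. The computation in Lemma A.2 shows that (3.2) has $L\ge8$, so it is this unique model. ∎

**Lemma A.2.** *For the parameters (3.2), the only stationary point of $f$ is $(\frac{\sqrt5}3,\frac{\sqrt5}3)$. It is the maximizer, its Hessian has rank one, and $L=8$.*

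*Proof.* Write $x_{1,2}=m\pm a=\tanh(u\pm z/2)$ and $h=h_1$, and normalize $\alpha_1=\frac12$. Then
$$\partial_m\mathcal F=u+\tfrac9{16}m-h,\qquad\partial_a\mathcal F=\tfrac z2-\tfrac94a,\qquad(m,a)=\frac{(\sinh2u,\ \sinh z)}{\cosh2u+\cosh z}.$$
The stated point is the only stationary point with $z=0$. Its Hessian in the variables $(m,a)$ is $\operatorname{diag}(\frac{45}{16},0)$.

A stationary point with $z\ne0$ has $u>0$, since $h>0$. With $\Sigma(z)=\sinh z/z$, the equation $\partial_a\mathcal F=0$ becomes
$$\cosh2u=G(z):=\tfrac92\Sigma(z)-\cosh z.$$
The power series of $(G-1)/z^2$ shows that it is decreasing for $z>0$. Hence $\{G>1\}$ is an interval centered at $0$. Along the resulting curve, $\partial_m\mathcal F=\Theta(z)-h$, where
$$\Theta=\frac12\operatorname{arcosh}G+\frac{\sqrt{G^2-1}}{8\Sigma},\qquad\Theta(0)=h.$$
Using $\cosh z=\Sigma+z\Sigma'$ and $\cosh^2z=1+z^2\Sigma^2$, one finds
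$$\Theta'=\frac{3\,(15\Sigma\Sigma'+3z\Sigma'^2-5z\Sigma^2)}{16\,\Sigma\sqrt{G^2-1}}.$$
Multiplied by $z^3$, the bracket equals
$$9z\sinh z\cosh z-(12+2z^2)\sinh^2z+3z^2=-\sum_{j\ge4}(j-2)(j-3)\frac{(2z)^{2j}}{(2j)!}.$$
Since $\Theta$ is even, it follows that $\Theta(z)<h$ for $z\ne0$. So there is no other stationary point.

The same formula gives $\Theta(z)-h=\mathcal O(z^6)$. Along the curve, $m$ is a smooth even function of $z$ and $a=2z/9$. Therefore $d\mathcal F/dz=(\Theta-h)\,m'(z)=\mathcal O(z^7)$, and $\mathcal F=\mathcal O(a^8)$. This shows that $L\ge8$. The bound $L\le8$ is the first assertion of Lemma A.1. ∎

The last example is the tricritical point of the Curie-Weiss model in a two-valued field [1, 2].

**Lemma A.3.** *Let $\alpha_1=\alpha_2=\frac12$, let all entries of $\mathbf J$ equal $\frac32$, and let $h_1=-h_2=h$ with $\cosh2h=2$. Then $N\int e^{-N\mathcal F}\asymp N^{1/3}$.*

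*Proof.* For $N_1=N_2=N/2$, Gaussian linearization of the square gives
$$Z_N=\Big(\frac32\Big)^{N/2}\sqrt{\frac N{3\pi}}\int_{\mathbb R}\Big[e^{-2z^2/3}\,\frac{2+\cosh2z}3\Big]^{N/2}dz .$$
For $j\ge1$, the ratio of the coefficients of $z^{2j}$ in $(2+\cosh2z)/3$ and in $e^{2z^2/3}$ is $3^{j-1}/(2j-1)!!$. This equals $1$ for $j=1,2$ and is smaller for $j\ge3$. The bracket is thus less than $1$ for $z\ne0$, and differs from $1$ by a term of exact order $z^6$ near zero.

Laplace's method gives $Z_N\asymp(3/2)^{N/2}N^{1/3}$. Since $f_N=f$ and $\max f=\lim p_N$, we obtain $e^{E_N}\asymp N^{1/3}$. The claim follows from (4.16) for even $N$, and extends by monotonicity of the integral in $N$. ∎

## Appendix B. Approximation lemmas

We use van der Corput's lemma [19, Chapter VIII, §1]. Let $j\in\{1,2\}$, and suppose that $|\psi^{(j)}|\ge\Lambda$ on an interval containing the support of $a$, with $\psi'$ monotone if $j=1$. Then
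$$\Big|\int a\,e^{-it\psi}\Big|\le C(|t|\Lambda)^{-1/j}\Big(\sup|a|+\int|a'|\Big). \tag{B.1}$$
We also use the following consequence of two integrations by parts. If $|\psi'+\eta|\le1$ and $|\psi''|,|\psi'''|\le C$ on the support of $a$, then
$$\Big|\int a\,e^{-it\psi}\Big|\le\frac{C\max(1,t^{-2})}{1+\eta^2}\,\|a\|_{C^2}\,|\operatorname{supp}a|. \tag{B.2}$$
For $|\eta|\le2$ this is the trivial bound.

**Lemma B.1.** *Let $\mathcal Z$ be a zone of cost $\kappa$, let $t\ne0$, and put $T=\max(1,t^{-2})$. There are nonnegative functions $e_1,e_2,e_3$ on $\mathbb R$, each with integral at most $CT\kappa^2$, with the following property. For each $v\ne0$ and $\eta\in\mathbb R$, the pairs $(c,c')\in\mathcal Z^2$ can be divided into resonant and non-resonant pairs so that the kernels (4.8) satisfy:*

*(a) the sum of $|\chi_{c,c'}(v,\eta)|$ over non-resonant pairs is at most $\min(e_1(v),e_2(\eta))$;*

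*(b) the sum over resonant pairs is at most $e_3(\eta/v^3)\,|\eta|/v^4$;*

*(c) every resonant pair satisfies $0.24\,(g''(c)+g''(c'))\le\eta/v\le\frac13$.*

*Proof.* We have $\chi_{-c,-c'}(-v,-\eta)=\chi_{c,c'}(v,\eta)$ and $|\chi_{c',c}(-v,-\eta)|=|\chi_{c,c'}(v,\eta)|$. It therefore suffices to treat positive centers and $v>0$, with $e_1$ and $e_2$ even. Put
$$a(y)=a_c(y+v)\,a_{c'}(y),\qquad\psi(y)=g(y+v)-g(y)-\eta y .$$

**Outer zones.** Here $c=c'$, and we declare the pair non-resonant and take $e_3=0$. Let $r=r(c)\ge1$, so that $\kappa^2=r^{1/2}$. The kernel vanishes unless $v\le6\varepsilon r$. The $C^2$ norm and the total variation of $a$ are at most $C/r$, and its support has length at most $r$.

On the support of the window, $g''\le1/r$ and $g'''\asymp r^{-2}$. Thus $\psi''\asymp v/r^2$, and (B.1) gives $|\chi_{c,c}|\le CTv^{-1/2}$. The hypotheses of (B.2) also hold. We may take
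$$e_1(v)=CT|v|^{-1/2}\mathbf 1_{\{|v|\le r\}},\qquad e_2(\eta)=\frac{CT}{1+\eta^2}.$$

**Inner zones.** We may assume that the zone is nonempty, so $n\ge16$. Call a pair *compatible* if $|c'+v-c|\le3\varepsilon(c+c')$. The kernel vanishes for all other pairs. A compatible pair satisfies $c'\le1.01c$ and $|c'+v-c|\le7\varepsilon c$. In particular, for given $v$, each $c'$ is compatible with at most $C$ centers $c$.

The $C^2$ norm and the total variation of $a$ are at most $C/n$, and its support lies in $[(1-3\varepsilon)c',(1+3\varepsilon)c']$. On the larger interval
$$Y=[(1-4\varepsilon)c',(1+4\varepsilon)c']$$
we have $|y+v-c|\le12\varepsilon c$. By (4.3), for $y\in Y$,
$$\psi''(y)=\int_y^{y+v}g'''\asymp\frac{vc}{n^3},\qquad g''(y+v)\le\frac{2c^2}{n^3}\le\frac1{2n}. \tag{B.3}$$
Call a compatible pair *resonant* if $\psi'$ has a zero $y_*$ in $Y$. All other pairs are non-resonant.

*Proof of (a).* For a compatible non-resonant pair, (B.3) gives $|\psi'|\ge C^{-1}vcc'/n^3$ on the support of $a$. Also, $c\asymp c'+v\ge\sqrt{c'v}$. The trivial bound and (B.1) yield
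$$|\chi_{c,c'}|\le CT\min\Big(\frac{c'}n,\ \frac{n^2}{(vc')^{3/2}}\Big).$$
The integral of this minimum over $v>0$ is $3n\,(c')^{-2/3}$. The centers form a geometric progression bounded below by $n^{3/4}$, so these integrals add up to at most $Cn^{1/2}=C\kappa^2$. Summing the displayed bound over $c'$, with a larger constant, therefore defines $e_1$.

Next, (B.2) gives $|\chi_{c,c'}|\le CT\,(c'/n)/(1+\eta^2)$. Since $\sum_{c'}c'\le Cn$, we may take $e_2(\eta)=CT/(1+\eta^2)$.

*Proof of (c).* For a resonant pair, $d=\eta/v$ is the average of $g''$ over $[y_*,y_*+v]$. We have $g''(y)\ge y^2/n^3$ everywhere, and $g''(y)\le4y^2/(3n^3)$ for $|y|\le n/2$. Hence
$$d\ge\frac{y_*^2+(y_*+v)^2}{3n^3}\ge(1-12\varepsilon)^2\,\frac{c^2+c'^2}{3n^3}\ge0.24\,\big(g''(c)+g''(c')\big).$$
By (B.3), $d\le2c^2/n^3\le\frac13$.

*Proof of (b).* For fixed $(v,\eta)$, the function $\psi'$ is strictly increasing on $(0,n-v)$. So $y_*$ is unique, and at most $C$ pairs are resonant. If there is one, the bounds on $d$ show that $\zeta=\eta/v^3=d/v^2$ satisfies $n^3\zeta\ge\frac13$ and $n^3\zeta\asymp c^2/v^2$. By (B.1) and (B.3),
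$$|\chi_{c,c'}|\le\frac{CTn^{1/2}}{(vc)^{1/2}}\le\frac{CTn^{1/2}}v\,(n^3\zeta)^{-1/4}.$$
Since $|\eta|/v^4=\zeta/v$, part (b) holds with
$$e_3(\zeta)=CT\,n^{1/2}\,\zeta^{-1}(n^3\zeta)^{-1/4}\,\mathbf 1_{\{n^3\zeta\ge1/3\}},$$
whose integral is at most $CTn^{1/2}=CT\kappa^2$. ∎
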